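# Success Exponents with Several Verifiers: The Cost of Unequal Security Protection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan [1] measures the security of a wiretap code by the success exponent of a wiretapper who submits exponentially many guesses to a yes/no verifier. He remarks that the junk data of the code could carry a second, less protected secret. We ask what happens when every secret has a verifier of its own. The wiretapper can then break the weak secrets first and use them against the strong ones, even if each secret alone is perfectly hidden.

For Shannon's cipher system with a fixed number of secrets composed of independent uniform blocks, we characterize the least key rate that attains any prescribed success exponents at any prescribed guessing rates. For disjoint secrets, it is the value of an explicit program with one variable per secret. In particular, preserving all the exponents of blind guessing costs the sum of the *distinct* secret rates. For overlapping secrets, the problem contains the recognition of almost entropic matroids, which is undecidable by a recent theorem of Yashfe. This difficulty disappears if the exponents need only be positive. We then obtain single-letter necessary and sufficient conditions, differing only in the strictness of inequalities. They hold for every discrete memoryless wiretap channel and all secrets whose self-informations concentrate exponentially, including correlated memoryless ones.

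## I. Introduction

Suppose that Alice sends a password to Bob while Eve listens. Eve need not identify the password from her observation alone, because the login system will test her guesses. The security of the transmission is then described by her probability of success with a given number of guesses.

Merhav and Arikan [2] studied a guessing wiretapper for Shannon's cipher system. Chan [1] bounded the exponent of the success probability for the wiretap channel of Csiszár and Körner [3]. Success exponents are also computed for ciphers in [4], [5] and for random wiretap codes in [6]. These works have one secret.

Several secrets can share their protection. A footnote in [1] proposes replacing junk data by meaningful data to obtain unequal security protection. In secure multiplex coding [7], [8], each secret serves as junk data for the others, so that each is hidden although the total rate exceeds the secrecy capacity. The analogue for a cipher is to use one key several times.

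Verifiers change the value of this sharing. If two independent uniform 200-bit passwords are padded with the same 200-bit key, Eve still needs about $2^{200}$ guesses for either one. Now shorten the first password to 100 bits and pad it with half of the key. Each password remains independent of the cryptogram. But Eve finds the short one within $2^{100}$ guesses, deduces half of the key, and finds the long one within $2^{100}$ more.

Attacking a secret piece by piece is folklore. Our question is how much key, or how much channel, the best code needs to withstand all such attacks. To our knowledge it has not been studied. Multi-user guesswork [9] has one verifier per secret, but its secrets are independent and no code couples them. The criteria of [7], [8] do not model verifiers.

We give three answers, always for a fixed number of secrets.

1. For a cipher with independent uniform secrets, we find the exact tradeoff between the key rate and all success exponents (Theorem VIII.2). Only two attacks constrain the designer: guessing the target directly, and breaking the secrets in order of increasing length.
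2. For a cipher whose secrets are overlapping collections of independent uniform blocks, the exact tradeoff is an optimization over almost entropic functions (Theorem VIII.1). By a result in Yashfe's preprint [10], it is undecidable even for one exponent at one guessing rate (Theorem VIII.3).
3. For any discrete memoryless wiretap channel, and secrets whose self-informations concentrate exponentially, we determine up to boundary cases when positive exponents are possible (Theorem VIII.4). We do not determine the optimal exponents over noisy channels.

Several tools are borrowed. The passage from entropy functions to uniform distributions on type classes is due to T. H. Chan and Yeung [11]. Encoding a matroid in a coding problem follows [12], [13]. The channel part uses random binning, superposition coding and the converse method of [3]; see [14] for layered secrecy with degraded receivers. What is new is the exact analysis of adaptive attacks on several verifiers, and the matching code design.

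Sections II and III give the notation and the problem. Section IV describes the codes, and Sections V and VI bound their success and error probabilities. Section VII gives the attacks that prove the converses. The theorems are collected in Section VIII.

## II. Preliminaries

Logarithms are natural, $[k]=\{1,\dots,k\}$, $|a|^+=\max\{0,a\}$, and $I(\cdot\wedge\cdot)$ is mutual information. Bold letters are $n$-sequences. Random variables take finitely many values, and their dependence on $n$ is suppressed.

For a random variable $A$, we write $P(A)$ for the probability of the value that $A$ takes, so $P(A)$ is itself random. An event is *negligible* if its probability is at most $e^{-\gamma n}$ for some $\gamma>0$ and all large $n$. For nonnegative random variables, $\xi\lesssim\zeta$ means that $\{\xi>e^{n\delta}\zeta\}$ is negligible for every $\delta>0$. This relation is transitive and respects finite sums and products. By Markov's inequality,

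$$\xi\lesssim \mathrm E[\xi\mid\mathcal F],\qquad Q(A)\lesssim P(A)\tag{1}$$

for any conditioning $\mathcal F$ and any distribution $Q$. We say that $A$ has *rate* $\alpha$ if $e^{-n\alpha}\lesssim P(A)\lesssim e^{-n\alpha}$. When a code is random, $P$ and $Q$ refer to the realized code, while negligibility refers to the average over codes.

For a set function $h$, put $h(B|C)=h(B\cup C)-h(C)$, and write $i$ for $\{i\}$. The function is *entropic* if $h(B)=H(V_B)$ for some random vector $(V_i)$, and *almost entropic* if it is a limit of entropic functions. Almost entropic functions are monotone and submodular, and form a closed convex cone [15]. A random vector is *quasi-uniform* if every subvector is uniform on its support.

## III. Problem formulation

### A. Transmission model

Alice has secrets $S_1,\dots,S_k$ with alphabets of size $e^{O(n)}$. We assume that they are *regular*, meaning that every subcollection $S_A$ has a rate $R(A)$. Then $H(S_A)/n\to R(A)$, so $R$ is submodular. For example, $n$ independent draws from any joint distribution are regular.

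*Block secrets* are another example. Let $\mathcal I$ be a finite set, and let the blocks $D_i$, $i\in\mathcal I$, be independent and uniform on the integers modulo $N_i=\lceil e^{nL_i}\rceil$, where $L_i>0$. The secrets are $S_j=D_{B_j}$ for sets $B_j$ that cover $\mathcal I$. They are *disjoint* if $\mathcal I=[k]$ and $B_j=\{j\}$, in which case we assume $L_1\le\dots\le L_k$.

We consider two systems. In both, Bob must recover all secrets with vanishing error probability.

- In the *cipher system*, Alice and Bob share a key that is independent of the secrets and has at most $e^{nR_K+o(n)}$ values. Alice publishes a cryptogram $Z$.
- In the *wiretap system*, a stochastic encoder feeds $n$ uses of a discrete memoryless channel $(W_b,W_e)$. Bob observes $\mathbf Y$ and Eve observes $\mathbf Z$. As in [1], both must also recover, with vanishing error probability, an independent public message $M$ that is uniform on $\lceil e^{nR_M}\rceil$ values.

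Eve knows the code. After her observation, she adaptively asks at most $\lambda$ questions of the form "Is $S_j=s$?", choosing $j$ and $s$ each time. She *breaks* $j$ when a question about $S_j$ is answered yes. Let $s_j(\lambda)$ be her largest probability of breaking $j$. Deterministic attacks attain it.

### B. Achievable exponents and guessing rates

The *guessing rate* of a sequence $\lambda_n$ is $\limsup\frac1n\log\lambda_n$. The *success exponent* $\sigma_j(r)$ is the infimum of $\liminf-\frac1n\log s_j(\lambda_n)$ over sequences of guessing rate at most $r$.

**Definition III.1 (Demands).** A demand is a triple $(j,r,E)$ with $r\ge0$ and $E>0$. It is met if $\sigma_j(r)\ge E$. For a possibly infinite set $\Delta$ of demands, $\kappa(\Delta)$ is the infimum of the key rates of cipher sequences that meet them all, or $\infty$ if there are none.

**Definition III.2 (Achievable guessing rates).** Let $\mathcal P\subset[k]$ be a nonempty set of *protected* secrets. Nonnegative rates $(r_j)_{j\in\mathcal P}$ are *achievable* if some code sequence has $s_j(\lambda_n)\to0$ for every $j\in\mathcal P$ and every $\lambda_n$ of guessing rate at most $r_j$. They are *strongly achievable* if these probabilities and the error probabilities decay exponentially.

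### C. Chains and thresholds

A *chain* for $j$ is a sequence of distinct indices $j_1,\dots,j_q=j$. For block secrets, put $C_0=\emptyset$ and $C_a=B_{j_1}\cup\dots\cup B_{j_a}$. For a set function $h$ on $\mathcal I$, define

$$\Gamma_j^h(r)=\min_{\text{chains for }j}\ \sum_{a=1}^q\big|h(C_a|C_{a-1})-r\big|^+.\tag{2}$$

We call $h(C_a|C_{a-1})$ the *increment* of step $a$, and the corresponding summand its *cost*.

For regular secrets and $t\ge0$, start from $A=\emptyset$ and keep adding any $j\notin A$ with $R(j|A)\le t$. By submodularity, the final set $F(t)$ does not depend on the order and is nondecreasing in $t$. Eve can break these secrets at guessing rate $t$ without any observation (Lemma VII.2), so we need

$$j\notin F(r_j)\qquad\text{for all }j\in\mathcal P.\tag{3}$$

Assume (3), and define *thresholds* as follows. The first is $\max_{j\in\mathcal P}r_j$. The one after $t$ is $\max\{r_j:j\in\mathcal P\cap F(t)\}$, and we stop when this set is empty. By (3) the thresholds strictly decrease. List them as $t_1<\dots<t_m$, and put

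$$F_{-1}=\emptyset,\qquad F_{a-1}=F(t_a)\ \ (1\le a\le m),\qquad F_m=[k].$$

Then $F_0$ contains no protected secret, and for $1\le a\le m$,

$$t_a=\max_{j\in\mathcal P\cap F_a}r_j,\qquad R(j|F_{a-1})>t_a\ \text{ for }j\notin F_{a-1}.\tag{4}$$

## IV. Coding scheme

### A. Correlated pads

**Lemma IV.1 (Pads, after [11]).** Let $h$ be almost entropic on $\mathcal I$ with $h(i)\le L_i$. There are quasi-uniform vectors $(K_i)$, with $K_i$ an integer modulo $N_i$, such that the support size $N(B)$ of $K_B$ satisfies $\frac1n\log N(B)\to h(B)$ for all $B$.

*Proof.* Approximating $(1-\epsilon)h$ gives an entropic $g$ arbitrarily close to $h$ with $g(i)<L_i$. Take joint types converging to a distribution with entropy function $g$, and let $(K_i)$ be uniform on the joint type class. By permutation symmetry, each $K_B$ is uniform on its own type class, which has size $e^{ng(B)+o(n)}$. For large $n$, $K_i$ has at most $N_i$ values and can be relabelled. Finally let $g\to h$ sufficiently slowly. ∎

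The *pad cipher* for $h$ uses $(K_i)$ as its key and publishes $Z_i=D_i+K_i \bmod N_i$. Its key rate is $h(\mathcal I)$, and Bob makes no error. Since $Z$ is independent of $K$, the vector $D$ is quasi-uniform given $Z$, with the same support sizes $N(B)$.

### B. Nested pads

For disjoint secrets, we introduce fresh key at rate $x_j\in[0,L_j]$ with secret $j$. We pad that secret with generic linear combinations of all the key introduced so far. For $C\subset[k]$ and $0\le p\le k$, put

$$f_C(p)=\sum_{i\le p}x_i+\sum_{i\in C,\ i>p}L_i,\qquad h_x(C)=\min_p f_C(p).\tag{5}$$

Taking $p=0$ and $p=k$ gives $h_x(j)\le L_j$ and $h_x([k])\le\sum_i x_i$.

**Lemma IV.2.** The function $h_x$ is almost entropic.

*Proof.* By scaling and continuity, assume that all $x_i$ and $L_i$ are integers. We use the standard representation of a transversal matroid. Form a matrix with $L_j$ rows for each $j$. These rows have independent indeterminates in the first $x_1+\dots+x_j$ columns and zeros elsewhere. By König's theorem, the rank of the rows belonging to $C$ is the least number of rows and columns covering their nonzero entries.

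Each $f_C(p)$ is the size of a cover. Conversely, given a cover, let $p$ be the largest $j\in C$ having a row outside it, or $0$ if there is none. The cover then has size at least $f_C(p)$. So the rank is $h_x(C)$.

Over a large finite field, substitute values that keep every nonzero minor nonzero. Applying the matrix to a uniform vector realizes a positive multiple of $h_x$. ∎

### C. Layered junk data and prefix DMC

For the wiretap system, assume (3) and take a Markov chain

$$U_{-1}\to U_0\to\dots\to U_m\to X\to YZ$$

with $P_{Y|X}=W_b$ and $P_{Z|X}=W_e$. Put

$$c_a=\min\{I(U_{-1}\wedge Y),I(U_{-1}\wedge Z)\}+I(U_a\wedge Y|U_{-1}).$$

Consider the conditions

$$R_M+R(F_a)\le c_a\qquad(-1\le a\le m),\tag{6}$$

$$t_a\le I(U_a\wedge Y|U_{a-1})-I(U_a\wedge Z|U_{a-1})\qquad(1\le a\le m).\tag{7}$$

They hold *with slack* if (7) is strict, and (6) is strict whenever its left side is positive. Suppose that they do. Choose $\theta<1$ so close to $1$ that $\alpha_a=\theta c_a$ satisfies, over the same ranges of $a$,

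$$\alpha_a\ge R_M+R(F_a),\qquad \alpha_a-\alpha_{a-1}-I(U_a\wedge Z|U_{a-1})>t_a.\tag{8}$$

Let $J_a=\lceil\exp n(\alpha_a-R_M-R(F_a))\rceil$. Alice draws junk data $J$ uniformly from $[J_m]$ and forms

$$T_m=(M,S_{[k]},J),\qquad T_a=(M,S_{F_a},\varphi_a(T_{a+1}))\quad(a=m-1,\dots,-1).$$

Here the $\varphi_a$ are independent uniformly random maps into $[J_a]$, and are part of the code. Since $T_a$ is a function of $T_{a+1}$, their values form a tree. We give it a root by letting $T_{-2}$ and $U_{-2}$ be constant, with $\alpha_{-2}=0$.

**Lemma IV.3.** Each $T_a$ has rate $\alpha_a$. For $0\le a<m$ and $j\in F_{a+1}$,

$$P(S_j|T_a)\lesssim e^{-n(\alpha_{a+1}-\alpha_a)}+e^{-nR(j|F_a)}.$$

*Proof.* Use downward induction, the rate of $T_m$ being immediate. Let $A$ be $(M,S_{F_a})$ or $(M,S_{F_a},S_j)$, both of which are functions of $T_{a+1}$. Any other value of $T_{a+1}$ collides with the true one under $\varphi_a$ with probability $1/J_a$. Hence (1) gives

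$$P(A,\varphi_a(T_{a+1}))\lesssim P(T_{a+1})+P(A)/J_a.$$

For the first choice of $A$, this yields $P(T_a)\lesssim e^{-n\alpha_a}$, since $\alpha_a\le\alpha_{a+1}$. The second part of (1) gives the matching bound $P(A)/J_a\lesssim P(T_a)$. For the second choice of $A$, divide by $P(T_a)$. ∎

For each node $\tau$ at level $a$, independently draw a codeword $\mathbf u_a(\tau)$ from $P^n_{U_a|U_{a-1}}$ given its parent's codeword. Write $\mathbf U_a=\mathbf u_a(T_a)$. Alice sends $\mathbf U_m$ through the prefix discrete memoryless channel (DMC) $P_{X|U_m}$.

Averaged over codes, the $\mathbf U_a$ and the outputs are jointly i.i.d. Condition on them, on $T_m$ and on the maps. If the last common ancestor of a leaf $\tau$ and $T_m$ is at level $b$, then

$$\mathrm E\big[P^n_{Z|U_m}(\mathbf Z|\mathbf u_m(\tau))\big]=P^n_{Z|U_b}(\mathbf Z|\mathbf U_b),\tag{9}$$

and likewise for $\mathbf Y$.

## V. Success exponents

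The first lemma shows that, against quasi-uniform blocks, adaptivity gives Eve no more than a choice of chain.

**Lemma V.1 (Cascade).** For the pad cipher and every $\lambda$,

$$s_j(\lambda)\le\sum_{\text{chains for }j}\ \prod_{a=1}^q\min\Big\{1,\ \lambda\frac{N(C_{a-1})}{N(C_a)}\Big\}.$$

Consequently $\sigma_j(r)\ge\Gamma^h_j(r)$ for all $j$ and $r$.

*Proof.* Fix the cryptogram and a deterministic attack. A run that breaks $j$ defines a chain, namely the secrets in the order in which they are first broken, up to $j$. Fix a chain. Call a value of $D_{C_a}$ *reachable* if it occurs in a run whose first $a$ broken secrets are $j_1,\dots,j_a$.

In such a run, every answer before $j_a$ is broken is determined by $D_{C_{a-1}}$. Indeed, that value answers the questions about $j_1,\dots,j_{a-1}$, and all other answers are no. The question that breaks $j_a$ therefore belongs to one list of at most $\lambda$ questions determined by $D_{C_{a-1}}$.

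So each reachable value of $D_{C_{a-1}}$ has at most $\lambda$ reachable extensions. By quasi-uniformity it has $N(C_a)/N(C_{a-1})$ extensions in all. Thus $D_{C_q}$ has at most $\prod_a\min\{\lambda,N(C_a)/N(C_{a-1})\}$ reachable values, each of probability $1/N(C_q)$. Sum over the chains, whose number does not depend on $n$. ∎

Eve may skip secrets, or pass through long secrets to reach a short one. Against nested pads, neither helps at any guessing rate.

**Lemma V.2 (Shortest first).** For disjoint secrets and all $j$ and $r\ge0$,

$$\Gamma_j^{h_x}(r)\ge\min\Big\{|L_j-r|^+,\ \sum_{i\le j}|x_i-r|^+\Big\}.$$

*Proof.* Follow a chain for $j$. Let $C$ be the set of indices added so far, and let $p$ be the largest minimizer of $f_C$. Initially $x_1=\dots=x_p=0$.

Adding $i$ raises $f_C(l)$ by $L_i$ for $l<i$ and leaves the other values unchanged. There are therefore three kinds of step:

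- If $i\le p$, then $p$ is unchanged and the increment is $0$.
- If $i>p$ and the new minimizer is below $i$, then it is still $p$, and the increment is $L_i$.
- Otherwise the minimizer *jumps* to some $p'\ge i>p$.

In particular $p$ never decreases, and every $d\in C$ with $d>p$ was added with increment $L_d$.

Consider a jump from $p$ to $p'$, and let $C$ be the set before it. Its increment is $y=f_C(p')-f_C(p)$. For $p<l\le p'$, the inequality $f_C(l-1)\ge f_C(p)$ reads

$$x_l+\dots+x_{p'}\le y+\sum_{d\in C,\ l\le d\le p'}L_d.\tag{10}$$

We claim that

$$\sum_{p<l\le p'}|x_l-r|^+\le|y-r|^++\sum_{d\in C,\ p<d\le p'}|L_d-r|^+.\tag{11}$$

Let $l_1>\dots>l_w$ be the indices in $(p,p']$ with $x_l>r$. Let $d_1>d_2>\cdots$ be the elements of $C\cap(p,p']$. Let $v$ be the largest $u\le w$ for which fewer than $u$ of the $d$'s are at least $l_u$, with $v=0$ if there is none.

For $u>v$ we have $d_u\ge l_u$, and hence $x_{l_u}\le L_{l_u}\le L_{d_u}$. If $v\ge1$, then (10) with $l=l_v$ bounds $x_{l_1}+\dots+x_{l_v}$ by $y$ plus terms $L_{d_u}$ with $u<v$. So $\sum_u x_{l_u}$ is bounded by a sum of at most $w$ distinct terms from $y,L_{d_1},L_{d_2},\dots$. Subtracting $wr$ proves (11).

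The right side of (11) is the cost of steps that added indices in $(p,p']$, and different jumps have disjoint such intervals. The total cost at any time is therefore at least $\sum_{l\le p}|x_l-r|^+$. The last step adds $j$. Either its increment is $L_j$, or it ends with $p\ge j$. Both cases give the bound. ∎

**Lemma V.3 (Layered code).** For the code of Section IV-C, there is $\eta>0$ such that, for every $j\in\mathcal P$, the mean of $s_j(e^{n(r_j+\eta)})$ over codes decays exponentially.

*Proof.* Let $a\ge1$ and $i\in F_a\setminus F_{a-1}$. Write $P(S_i,T_{a-1},\mathbf Z)$ as a sum over the leaves that agree with $T_m$ in $S_i$ and $T_{a-1}$. Group them by their last common ancestor with $T_m$. By (1) and (9),

$$P(S_i,T_{a-1},\mathbf Z)\lesssim P(S_i,T_{a-1})P^n_{Z|U_{a-1}}(\mathbf Z|\mathbf U_{a-1})+\sum_{b=a}^mP(T_b)P^n_{Z|U_b}(\mathbf Z|\mathbf U_b).$$

The second part of (1) gives $P(T_{a-1})P^n_{Z|U_{a-1}}(\mathbf Z|\mathbf U_{a-1})\lesssim P(T_{a-1},\mathbf Z)$. Divide, and apply Lemma IV.3 and the Chernoff bound for i.i.d. sums:

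$$P(S_i|T_{a-1},\mathbf Z)\lesssim e^{-nR(i|F_{a-1})}+e^{-n(\alpha_a-\alpha_{a-1})}+\sum_{b=a}^me^{-n[\alpha_b-\alpha_{a-1}-I(U_b\wedge Z|U_{a-1})]}.$$

By (4), and by (8) summed over levels $a$ to $b$, every exponent exceeds $t_a$. Choose $\eta>0$ so that all exceed $t_a+3\eta$, for all $a$ and $i$. Outside a negligible event, the posterior is then at most $e^{-n(t_a+2\eta)}$. So lists of size $e^{n(t_a+\eta)}$ computed from $(T_{a-1},\mathbf Z)$ contain $S_i$ with uniformly negligible probability.

Now let $j\in\mathcal P$ lie in $F_a\setminus F_{a-1}$, so that $a\ge1$ and $r_j\le t_a$. Simulate an attack, answering questions about $F_{a-1}$ truthfully and all others with no. For each $i\notin F_{a-1}$, this produces a list of at most $e^{n(t_a+\eta)}$ guesses determined by $(S_{F_{a-1}},\mathbf Z)$.

If the real attack breaks $j$, the first secret it breaks outside $F_{a-1}$ is on its list. For $i\in F_b\setminus F_{b-1}$ with $b\ge a$, the list is a function of $(T_{b-1},\mathbf Z)$, and $t_a\le t_b$. A union bound over $i$ finishes the proof. ∎

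## VI. Error exponents

**Lemma VI.1.** For the code of Section IV-C, the mean error probabilities of Bob and Eve decay exponentially.

*Proof.* Bob chooses the leaf $\tau$ with the largest score $P_{T_m}(\tau)P^n_{Y|U_m}(\mathbf Y|\mathbf u_m(\tau))$. Let $\xi$ be the total score of the wrong leaves divided by the score of the true leaf. An error requires $\xi\ge1$. By (1) and (9),

$$\xi\lesssim\sum_{b=-2}^{m-1}e^{-n[I(U_m\wedge Y|U_b)-\alpha_m+\alpha_b]}.$$

Each exponent is at least $(1-\theta)I(U_m\wedge Y|U_b)$. This is positive because (7) is strict for $a=m$.

If $c_{-1}=0$, then $M$ is constant. Otherwise Eve decodes $T_{-1}$ with the score $P_{T_{-1}}(\tau)P^n_{Z|U_{-1}}(\mathbf Z|\mathbf u_{-1}(\tau))$. The same argument applies with the exponent $I(U_{-1}\wedge Z)-\theta c_{-1}>0$. ∎

## VII. Converse

For the exponents, it is not enough to take $h(B)=H(D_B|Z)/n$. The cost in (2) is convex, so average increments can understate what Eve pays. We instead use values that the self-informations take simultaneously.

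**Lemma VII.1.** Consider block secrets and any observations $Z$ with $\limsup H(D|Z)/n\le R_K$. There is an almost entropic $h$ with $h(i)\le L_i$, $h(\mathcal I)\le R_K$, and $\sigma_j(r)\le\Gamma_j^h(r)$ for all $j$ and $r$.

*Proof.* Put $\iota(B)=-\log P(D_B|Z)$, so that $0\le\iota(B)\le\iota(\mathcal I)$. Let $H=H(D|Z)=O(n)$. By Markov's inequality, $\iota(\mathcal I)<H+1$ with probability at least $1/(H+1)$. On this event, the vector $(\lfloor\iota(B)\rfloor)_B$ takes polynomially many values. Hence there is a vector $v$ with $v(\mathcal I)\le H+1$ such that

$$\mathcal A=\{\lfloor\iota(B)\rfloor=v(B)\text{ for all }B\}$$

has probability $\pi\ge n^{-O(1)}$.

Choose $z$ with $\Pr(\mathcal A|Z=z)\ge\pi$. Given $\mathcal A$ and $Z=z$, the variable $D_B$ has at most $e^{v(B)+1}$ values, each of probability at most $e^{-v(B)}/\pi$. Its entropy is therefore $v(B)+O(\log n)$. For $B=\{i\}$ this entropy is at most $\log N_i$. Along a subsequence, $v/n$ thus converges to an almost entropic $h$ with $h(i)\le L_i$ and $h(\mathcal I)\le R_K$.

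Fix a chain. At step $a$, Eve knows $Z$ and $D_{C_{a-1}}$. She lists the values of $S_{j_a}$ with conditional probability at least $1/\Lambda_a$, where $\Lambda_a=e^{v(C_a)-v(C_{a-1})+1}$. There are at most $\Lambda_a$ of them, and on $\mathcal A$ they include the true value. She submits $\lceil e^{nr}\rceil$ of them at random, or all if there are fewer.

This attack uses at most $k\lceil e^{nr}\rceil$ questions. It succeeds with probability at least $\pi\prod_a\min\{1,e^{nr}/\Lambda_a\}$. Along the subsequence, the exponent of this bound tends to the cost of the chain. ∎

**Lemma VII.2.** For regular secrets, in either system, achievability of $(r_j)$ implies (3). With $V_a=(M,S_{F_a})$, it also implies

$$H(V_a|V_{a-1},\mathbf Z)\ge nt_a-o(n)\qquad(1\le a\le m).\tag{12}$$

For the cipher, $M$ is constant and $\mathbf Z$ is the cryptogram. In the wiretap system, some Markov chain satisfies (6) and (7).

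*Proof.* Suppose that $R(j|A)\le t$. For some $\delta_n\to0$, we have $P(S_j|S_A)\ge e^{-n(t+\delta_n)}$ with probability tending to one. Knowing $S_A$, Eve can try all such values. Following the construction of $F(t)$, she breaks all of it at guessing rate $t$ with probability tending to one. This proves (3).

By (4), some protected $j\in F_a$ has $r_j=t_a$. Eve decodes $M$, breaks $F_{a-1}$, and tries the $\lceil e^{nt_a}\rceil$ most likely values of $S_j$ given $(V_{a-1},\mathbf Z)$. This must fail with probability tending to one. Any value outside that list has posterior at most $e^{-nt_a}$. Thus $H(S_j|V_{a-1},\mathbf Z)\ge nt_a-o(n)$, which gives (12).

The rest follows the method of [3]. Take the two outputs conditionally independent given the input. Let $\ell$ be an independent uniform time index, and put

$$U_a=(V_a,\ell,Y^{\ell-1},Z_{\ell+1}^n),\qquad (X,Y,Z)=(X_\ell,Y_\ell,Z_\ell).$$

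These form the required Markov chain. By (12), Fano's inequality and the Csiszár–Körner identity [16, Lemma 17.12],

$$\begin{aligned}nt_a-o(n)&\le I(V_a\wedge\mathbf Y|V_{a-1})-I(V_a\wedge\mathbf Z|V_{a-1})\\&=n[I(U_a\wedge Y|U_{a-1})-I(U_a\wedge Z|U_{a-1})].\end{aligned}$$

Fano's inequality also bounds $H(V_a)-o(n)$ both by $I(V_a\wedge\mathbf Y)\le nI(U_a\wedge Y)$ and by $I(M\wedge\mathbf Z)+I(V_a\wedge\mathbf Y|M)$. For the latter, the chain rule gives

$$\begin{aligned}I(M\wedge\mathbf Z)&\le nI(U_{-1}\wedge Z)-\sum_iI(Y^{i-1}\wedge Z_i|M,Z_{i+1}^n),\\I(V_a\wedge\mathbf Y|M)&\le nI(U_a\wedge Y|U_{-1})+\sum_iI(Z_{i+1}^n\wedge Y_i|M,Y^{i-1}).\end{aligned}$$

The two sums are equal by [3, Lemma 7]. Hence (6) and (7) hold up to $o(1)$. Lemma A.2 bounds the auxiliary alphabets, so a convergent subsequence satisfies them exactly. ∎

## VIII. Results

**Theorem VIII.1 (Exact exponents for block secrets).** In the cipher system with block secrets, $\kappa(\Delta)$ is the minimum of $h(\mathcal I)$ over almost entropic $h$ satisfying

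$$h(i)\le L_i\ \ (i\in\mathcal I),\qquad \Gamma_j^h(r)\ge E\ \ ((j,r,E)\in\Delta).$$

It is infinite if there is no such $h$.

*Proof.* The pad cipher for a feasible $h$ meets the demands by Lemma V.1. Conversely, Fano's inequality gives $H(D|Z)\le nR_K+o(n)$, and Lemma VII.1 supplies a feasible $h$. The feasible set is compact. ∎

For disjoint secrets, the almost entropic cone can be eliminated.

**Theorem VIII.2 (Disjoint secrets).** Consider the cipher system with independent uniform secrets of rates $0<L_1\le\dots\le L_k$. If some demand has $E>|L_j-r|^+$, then $\kappa(\Delta)=\infty$. Otherwise

$$\kappa(\Delta)=\min\Big\{\sum_{i=1}^kx_i:\ 0\le x_i\le L_i,\ \ \sum_{i\le j}|x_i-r|^+\ge E\ \text{ for all }(j,r,E)\in\Delta\Big\}.$$

*Proof.* Let $h$ be feasible in Theorem VIII.1. The one-step chain shows that $E\le|L_j-r|^+$. The chain $1,\dots,j$ shows that $x_i=h(i|[i-1])$ is feasible here, and these numbers sum to $h([k])$. Conversely, for feasible $x$, the function $h_x$ is feasible by Lemmas IV.2 and V.2. ∎

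Without an observation, the success exponent for secret $j$ is $|L_j-r|^+$. We call it the *blind exponent*.

**Corollary 1.** In the setting of Theorem VIII.2:

(a) The least key rate that gives every secret its blind exponent at every $r$ is the sum of the distinct values among $L_1,\dots,L_k$.

(b) Suppose that the demands are $(j,r,E_j)$ for $j\in\mathcal P$, with a common $r$ and $0<E_j\le L_j-r$. Scan $\mathcal P$ in increasing order with a running total, initially zero. Whenever the total is below $E_j$, select $j$ and add $L_j-r$. If $\nu$ indices are selected, then

$$\kappa(\Delta)=\max_jE_j+\nu r.$$

*Proof.* (a) Letting $r\uparrow L_j$ forces $x_i=L_j$ for some $i\le j$. Conversely, take $x_i=L_i$ at the first occurrence of each value and $x_i=0$ elsewhere.

(b) Let $g_1<\dots<g_\nu$ be the selected indices. For feasible $x$, list the indices with $x_i>r$ as $i_1<i_2<\cdots$. By induction, $i_u$ exists and $i_u\le g_u$ for each $u\le\nu$. Otherwise

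$$\sum_{i\le g_u}|x_i-r|^+\le\sum_{v<u}(L_{g_v}-r)<E_{g_u}.$$

Hence $\sum_ix_i\ge\nu r+\max_jE_j$. For equality, take $x_i=L_i$ at the selected indices and zero elsewhere. Then reduce $x_{g_\nu}$ until $\sum_i|x_i-r|^+=\max_jE_j$. ∎

For example, fix $r>0$ and let $L_j=r+j$. To preserve the blind exponents at this one guessing rate, the scan selects the powers of two, and the key rate is $k+r(1+\lfloor\log_2k\rfloor)$. Preserving them at all guessing rates costs $k(k+1)/2+rk$.

For overlapping secrets, the cone cannot be eliminated.

**Theorem VIII.3 (Overlapping secrets).** From any finite matroid of rank $d\ge1$, one can effectively construct block secrets with all $L_i=1$, and a single demand $(j,1,d)$, with the following property. The least key rate is at least $2d$, with equality if and only if the rank function of the matroid is almost entropic.

Yashfe [10] proves that no algorithm decides whether a finite matroid has an almost entropic rank function. It follows that no algorithm decides whether a given integer key rate is at least $\kappa(\Delta)$, even for these instances.

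*Proof.* Let the matroid have ground set $G$, rank function $\rho$ and closure operator $\mathrm{cl}$. Give each $g\in G$ two blocks $g'$ and $g''$. For $A\subset G$, let $\hat A$ consist of both blocks of every element of $A$. The secrets are

- $\hat g$, for each $g\in G$;
- $\hat A\cup\{g'\}$, for each $A\subset G$ and $g\in\mathrm{cl}(A)$;
- the target $\hat G$, for which we demand exponent $d$ at guessing rate $1$.

Let $h$ be feasible in Theorem VIII.1. Take an ordered basis $g_1,\dots,g_d$, and put $A_u=\{g_1,\dots,g_u\}$, $\Phi_u=\mathrm{cl}(A_u)$ and $\Phi_{-1}=\emptyset$. Build a chain in rounds $u=0,\dots,d$. Round $u$ begins with $\hat g_u$ if $u\ge1$. For each other $g\in\Phi_u\setminus\Phi_{u-1}$, it continues with $\hat A_u\cup\{g'\}$ and then $\hat g$. The chain ends with the target.

The $d$ steps $\hat g_u$ cost at most $1$ each. Every other step adds at most one block and costs nothing. The demand therefore forces

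$$h(\hat g_u|\hat\Phi_{u-1})=2\qquad(1\le u\le d).$$

This gives $h(\hat G)\ge2d$. If equality holds, then $h(\hat\Phi_u)=2u$ for every $u$, while submodularity gives $h(\hat A_u)\ge2u$. Every set $A$ of rank $u$ lies between $A_u$ and $\Phi_u$ for some ordered basis. Hence $h(\hat A)=2\rho(A)$ for all $A$, and $\rho$ is almost entropic.

Conversely, suppose that $\rho$ is almost entropic. Apply Lemma IV.1 to $2\rho$ with all rates equal to $2$. Write each resulting variable as two digits with at most $\lceil e^n\rceil$ values. A limit point of the normalized entropy functions of the digits is an almost entropic $h$ with $h(i)\le1$ and $h(\hat A)=2\rho(A)$.

Every union of secrets lies between $\hat A$ and $\widehat{\mathrm{cl}(A)}$ for some $A$, so its $h$-value is an even integer. Along any chain for the target, the increments are thus even and sum to $2d$. An increment $2u$ costs $|2u-1|^+\ge u$. So every chain costs at least $d$, and $h$ is feasible. ∎

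If the exponents need only be positive, both correlation and channel noise can be handled by a single-letter condition.

**Theorem VIII.4 (Guessing rates over a wiretap channel).** Consider regular secrets and any discrete memoryless wiretap channel. If $(r_j)_{j\in\mathcal P}$ is achievable, then (3) holds, and some Markov chain $U_{-1}\to\dots\to U_m\to X\to YZ$ satisfies (6) and (7). If (3) holds and some such chain satisfies them with slack, then $(r_j)_{j\in\mathcal P}$ is strongly achievable.

*Proof.* Necessity is Lemma VII.2. For sufficiency, Lemmas V.3 and VI.1 show that the sum of the success and error probabilities has exponentially small mean. Some realization of the code does at least as well. ∎

With one uniform secret and $U_0=U_{-1}$, these are the constraints found in [1] and [3].

**Corollary 2.** In the cipher system with regular secrets satisfying (3), the infimum of the key rates at which $(r_j)$ is achievable, or strongly achievable, is $t_1+\dots+t_m$. For disjoint block secrets, this is the least possible sum of a set of points meeting every interval $[r_j,L_j)$, $j\in\mathcal P$.

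*Proof.* For the converse, sum (12) and use $H(S_{[k]}|Z)\le nR_K+o(n)$.

For achievability, take independent $X_0,\dots,X_m$ with $H(X_0)>R([k])$ and $H(X_a)=t_a+\delta$ for $a\ge1$. Let $U_{-1}$ be constant, $U_a=(X_0,\dots,X_a)$, $Y=X=U_m$ and $Z=X_0$. With $R_M=0$, conditions (6) and (7) hold with slack.

Under the random code, $(\mathbf X_1,\dots,\mathbf X_m)$ is i.i.d. Outside a negligible event, it lies in a fixed set of size at most $\exp n(\sum_at_a+(m+1)\delta)$. Alice publishes $\mathbf X_0$ and encrypts the index in that set with a one-time pad, using an arbitrary index in the exceptional case. Eve learns only $\mathbf X_0$, so Lemmas V.3 and VI.1 apply.

For disjoint secrets, $F(t)=\{j:L_j\le t\}$. By (4), the thresholds meet every interval. Also, the protected secrets attaining the maxima in (4) give $m$ disjoint intervals with left endpoints $t_1,\dots,t_m$. No smaller sum is therefore possible. ∎

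In particular, suppose that $r_j=\beta L_j$ for disjoint secrets, with $0<\beta<1$. Then $t_a\le\beta t_{a+1}$, so the required key rate is at most $\max_jr_j/(1-\beta)$, whatever the number of secrets.

## IX. Conclusion

When every secret has a verifier, perfect secrecy of each secret separately no longer guarantees resistance to guessing. For regular secrets, the key rate needed for positive success exponents is a sum of thresholds, and the same thresholds govern transmission over any discrete memoryless wiretap channel. For a cipher with independent uniform secrets, nested pads attain the entire exponent tradeoff. For overlapping blocks, that tradeoff contains the recognition problem for almost entropic matroids.

We have not determined the optimal exponents for noisy channels or non-uniform secrets. Our bounds also assume that the number of secrets does not grow with the block length.

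## Appendix: Clarifications

**Example A.1 (Erasure wiretapper).** Let Bob receive a noiseless bit, let Eve see it erased with probability $\epsilon\in(0,1)$, and let $R_M=0$. Put $y_a=I(U_a\wedge X)$. Then $c_a\le y_a$, with equality if $U_{-1}$ is constant, and (7) reads $t_a\le\epsilon(y_a-y_{a-1})$. Any nondecreasing sequence $y_a\in[0,\log2]$ is realized by successive erasures of a uniform bit. Under (3), Theorem VIII.4 therefore gives the conditions

$$R(F_a)+\frac{t_{a+1}+\dots+t_m}{\epsilon}\le\log2\qquad(0\le a\le m).$$

They are necessary, and sufficient when strict.

Take $k>1/\epsilon$ disjoint secrets. If their rates are equal, then $m=1$. Every total rate below $\log2$ is then possible, with $r_j$ arbitrarily close to $L_j$.

If their rates are distinct and each $r_j$ is sufficiently close to $L_j$, then $m=k$ and $t_j=r_j$. Protection for all $r_j<L_j$ then limits the total rate to the secrecy capacity $\epsilon\log2$, however close the rates are to one another. The whole gain of secure multiplex coding is lost.

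**Lemma A.2 (Admissible constraints).** In (6) and (7), it suffices to let $U_a$ take at most $(|\mathcal X|+2m+4)^{a+2}$ values.

*Proof.* Replace $U_a$ by $(U_{-1},\dots,U_a)$, so that the values form a tree. The conditions depend only on $P_X$ and the $2(m+2)$ entropies $H(Y|U_a)$ and $H(Z|U_a)$.

Work down from the root. At each node, reweight its children while preserving the conditional law of $X$ and the conditional values of those entropies at deeper levels. These are at most $|\mathcal X|-1+2(m+2)$ linear constraints. By Carathéodory's theorem, at most $|\mathcal X|+2m+4$ children need positive weight. ∎

## References

[1] C. Chan, "Success exponent of wiretapper: A tradeoff between secrecy and reliability," arXiv:0805.3605, 2008.

[2] N. Merhav and E. Arikan, "The Shannon cipher system with a guessing wiretapper," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[3] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

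[4] N. Merhav, "A large-deviations notion of perfect secrecy," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[5] I. Issa and A. B. Wagner, "Measuring secrecy by the probability of a successful guess," arXiv:1507.02342.

[6] N. Merhav, "Exact correct-decoding exponent of the wiretap channel decoder," arXiv:1403.6143.

[7] D. Kobayashi, H. Yamamoto and T. Ogawa, "Secure multiplex coding to attain the channel capacity in wiretap channels," arXiv:cs/0509047.

[8] M. Hayashi and R. Matsumoto, "Secure multiplex coding with dependent and non-uniform multiple messages," arXiv:1202.1332.

[9] M. M. Christiansen, K. R. Duffy, F. du Pin Calmon and M. Médard, "Multi-user guesswork and brute force security," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[10] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302, 2025, Theorem 1 and the equivalent matroid statement following it.

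[11] T. H. Chan and R. W. Yeung, "On a relation between information inequalities and group theory," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[12] E. F. Brickell and D. M. Davenport, "On the classification of ideal secret sharing schemes," *J. Cryptology*, vol. 4, 1991.

[13] R. Dougherty, C. Freiling and K. Zeger, "Networks, matroids, and non-Shannon information inequalities," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[14] S. Zou, Y. Liang, L. Lai and S. Shamai, "An information theoretic approach to secret sharing," arXiv:1404.6474.

[15] Z. Zhang and R. W. Yeung, "A non-Shannon-type conditional inequality of information quantities," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[16] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.
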